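# Steady state versus time-varying operation for the biogas production in a two-stage anaerobic digestion model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of methane production in the two-stage anaerobic digestion model AM2. For feeds satisfying $\mu_1(s^1_{in})<\mu_2(\min\{s^2_{in},s_2^{max}\})$, Bayen and Gajardo gave a sufficient condition for the best steady state to be the washout of the acidogenic population, and another one for it to be coexistence. We replace these two conditions by one exact threshold. Our main result, proved under the same hypotheses and for every retention parameter $\alpha\in(0,1]$, is that no time-varying dilution rate produces more methane than the best steady state, up to a constant independent of the horizon. The same threshold decides whether long-run optimal controls eliminate or maintain the acidogenic biomass, in time average. Some hypothesis on the feed is necessary: for $C^2$ kinetics and dilute feeds poor in volatile fatty acids, a periodic dilution rate outperforms every steady state.

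**Keywords.** Anaerobic digestion, Chemostat, Optimal control, Steady state optimization, Dissipativity, Periodic control.

## 1 Introduction

In an anaerobic digester, acidogenic bacteria convert organic matter into volatile fatty acids (VFA), from which methanogenic microorganisms produce methane. The AM2 model [5] describes these two reactions in a chemostat controlled by its dilution rate. Its steady states and their stability are well understood [4, 11].

Bayen and Gajardo [3] maximized the methane flow rate over the steady states of this model. Their main result [3, Proposition 4.4] concerns feeds such that
$$\mu_1(s^1_{in})<\mu_2(\min\{s^2_{in},s_2^{max}\}). \tag{H}$$
It states that the washout of the acidogens is optimal above one curve in the plane of input concentrations, and that coexistence is optimal below another one. The band between the two curves is left undecided. Sari [10] later studied the static problem for wider classes of growth functions and with biomass decay.

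These results compare steady states with each other. They do not say whether the reactor should be run at steady state at all. One could, for example, grow acidogens at a low dilution rate, exploit them at a high one, and repeat. For the *one-stage* model, the dynamic problem was solved on an invariant manifold in [7], and Haddon, Ramírez and Rapaport [8] proved that the best steady state maximizes the long-run average production. For the two-stage model, the works [2, 12] steer the system to a selected steady state. In [2], this is done in minimal time on an invariant manifold, as a substitute for maximizing the production itself. We know of no earlier proof that a steady state of AM2 is optimal among time-varying controls.

Under the assumptions of [3] on the kinetics, we prove the following for every $\alpha\in(0,1]$.

- When $\mu_1(s^1_{in})<\max\mu_2$, an explicit threshold $\Theta(s^1_{in})$ for $s^2_{in}$ separates coexistence from washout. It lies strictly between the two curves of [3] (Proposition 4.1). This part is elementary.
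- Under (H), the best steady state is optimal among all locally integrable dilution rates, up to an additive constant depending on the initial condition. The threshold $\Theta$ also governs the mean acidogenic biomass under every long-run optimal control (Theorem 5.1, our main result). Hypothesis (H) holds whenever washout is the best steady state.
- The one-stage result of [8] does not extend to all feeds. For $C^2$ kinetics, periodic operation beats every steady state when the feed is dilute and poor in VFA (Corollary 6.1).

The proof of the main result uses the method of storage functions [1, 14]. The difficulty is to construct such a function. When $\alpha<1$ the usual mass conservation argument does not reduce the dimension, and the static objective has two competing maxima. We first remove substrate inhibition by a comparison argument. We then build a Lagrange multiplier which depends on a line in the plane of substrates and is monotone with respect to the intercept of that line. This monotonicity is what allows us to treat $\alpha<1$.

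Sections 2 and 3 recall the model and its steady states. The threshold is computed in Section 4, and time-varying controls are studied in Section 5. Section 6 deals with periodic operation when (H) fails. Numerical examples and conclusions are given in Sections 7 and 8.

## 2 Two-stage anaerobic digestion model

We write $a:=s^1_{in}>0$ and $b:=s^2_{in}\ge0$ for the input concentrations, and $\beta:=1/\alpha\ge1$. After the change of units of [3, Section 2.1], the AM2 model reads
$$
\begin{cases}
\dot x_1=(\mu_1(s_1)-u)x_1,\\
\dot s_1=-\mu_1(s_1)x_1+\beta u(a-s_1),\\
\dot x_2=(\mu_2(s_2)-u)x_2,\\
\dot s_2=-\mu_2(s_2)x_2+\mu_1(s_1)x_1+\beta u(b-s_2).
\end{cases}\tag{2.1}
$$
Here $x_1,x_2$ are the acidogenic and methanogenic biomasses, $s_1$ is the organic substrate, $s_2$ is the VFA, and $u=\alpha D$, where $D$ is the dilution rate. Up to a constant factor, the methane flow rate is $\mu_2(s_2)x_2$.

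The hypotheses on the kinetics are those of [3, Assumptions 2.1, 2.2 and Remark 2.1]. They hold for the Monod and Haldane functions, respectively.

**Assumption 2.1.** The function $\mu_1$ is bounded, concave and of class $C^1$ on $[0,\infty)$, with $\mu_1(0)=0$ and $\mu_1'>0$.

**Assumption 2.2.** The function $\mu_2$ is of class $C^1$ on $[0,\infty)$ and positive on $(0,\infty)$, with $\mu_2(0)=0$. For some $s_2^{max}>0$, it is concave on $[0,s_2^{max}]$, with $\mu_2'>0$ on $[0,s_2^{max})$ and $\mu_2'<0$ on $(s_2^{max},\infty)$.

A *control* is any locally integrable function $u:[0,\infty)\to[0,\infty)$. No upper bound is imposed on it. We set $\tau(t):=\int_0^tu$.

Initial conditions are nonnegative, and solutions remain so. They are bounded independently of the control, because
$$\tfrac{d}{dt}(x_1+s_1)\le u\,[\beta a-(x_1+s_1)],\qquad \tfrac{d}{dt}(x_2+s_1+s_2)\le u\,[\beta(a+b)-(x_2+s_1+s_2)].$$
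The inequality $s_1\le a$ is also preserved.

## 3 Steady states and stability results

Set
$$\bar u:=\mu_1(a),\qquad m:=\mu_2(s_2^{max}).$$
Let $\lambda_1$ be the inverse of $\mu_1$, and let $\lambda_2:[0,m]\to[0,s_2^{max}]$ be the inverse of the increasing branch of $\mu_2$. Both are convex and strictly increasing, and $\lambda_2'(u)\to\infty$ as $u\uparrow m$. Hypothesis (H) means that $\bar u<m$ and $b>\lambda_2(\bar u)$.

Let $u>0$ be constant. A steady state with $x_2>0$ satisfies
$$\mu_2(s_2)=u,\qquad x_1=\beta(a-s_1),\qquad x_2=\beta(a+b-s_1-s_2),$$
with either $s_1=a$ or $s_1=\lambda_1(u)<a$. The most productive one, denoted by $E(u)$, has $s_1=\lambda_1(\min\{u,\bar u\})$ and $s_2=\lambda_2(u)$. Its methane flow rate is $\beta g(u)$, where
$$g(u):=\begin{cases}g_1(u):=u\,(a+b-\lambda_1(u)-\lambda_2(u))&\text{if } u\le\bar u,\\ g_2(u):=u\,(b-\lambda_2(u))&\text{if } u\ge\bar u.\end{cases}$$
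The state $E(u)$ exists when $u\le m$ and $g(u)>0$. It is a coexistence state if $u<\bar u$, and a washout state of the acidogens if $u\ge\bar u$. The best steady production is therefore $\beta\Gamma$, where
$$\Gamma:=\max_{[0,m]}g>0.$$

We recall the following standard facts (see [4, 11]).

**Lemma 3.1.** *Let $0<u<m$ and $g(u)>0$. Then $E(u)$ is locally asymptotically stable in the nonnegative orthant, and exponentially stable if $u\ne\bar u$.*

*Proof.* The Jacobian matrix is block triangular. If $x_i>0$, the $i$-th block has characteristic polynomial
$$z^2+(\beta u+\mu_i'x_i)z+u\mu_i'x_i,$$
which is Hurwitz. If $u>\bar u$, the first block has eigenvalues $\bar u-u$ and $-\beta u$.

If $u=\bar u$, we use Hsu's Lyapunov function [9], namely $x_1+\int_a^{s_1}(1-\bar u/\mu_1(s))\,ds$. Its derivative is $\beta\bar u(1-\bar u/\mu_1(s_1))(a-s_1)\le0$, so the first stage is asymptotically stable by LaSalle's principle. The second stage is exponentially stable and is forced by $\mu_1(s_1)x_1$, which stays small and tends to $0$. $\square$

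## 4 Steady state optimization

In this section we suppose that $\bar u<m$. Otherwise coexistence is optimal by [3, Proposition 4.2]. The formula for $g_2$ makes sense on all of $[0,m]$, and we define
$$C:=\max_{[0,\bar u]}g_1,\qquad W:=\max_{[0,m]}g_2 .$$
Thus $\beta W$ is the best steady production of a reactor containing no acidogens.

**Lemma 4.1.** *The functions $g_1,g_2$ are strictly concave, and the maximizers of $g$ lie in $(0,\bar u)\cup(\bar u,m)$. Moreover, $g_2<\Gamma$ on $[0,\bar u]$, and $\Gamma=\max\{C,W\}$.*

*Proof.* The maps $u\mapsto u\lambda_i(u)$ are strictly convex, which gives the first claim. Put
$$\theta_-(a):=\lambda_2(\bar u)+\bar u\lambda_2'(\bar u),\qquad \theta_+(a):=\theta_-(a)+\bar u/\mu_1'(a).$$
Then
$$g'(\bar u^-)=b-\theta_+(a)<b-\theta_-(a)=g'(\bar u^+),\tag{4.1}$$
so $\bar u$ is not a maximizer. Neither is $0$, since $g(0)=0$, nor $m$, since $g'(m^-)=-\infty$. The remaining claims follow because $g_2<g_1$ on $(0,\bar u)$. $\square$

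By (4.1), the result of [3] says that coexistence is optimal if $b\le\theta_-(a)$, and that washout is optimal if $b\ge\theta_+(a)$. The next statement covers every $b$.

**Proposition 4.1.** *Suppose that $\mu_1(a)<m$, and define*
$$\Theta(a):=\min_{w\in[\bar u,m]}\ \sup_{v\in[0,\bar u)}\ \frac{w\lambda_2(w)+v\,(a-\lambda_1(v)-\lambda_2(v))}{w-v}.\tag{4.2}$$

*(a) If $b<\Theta(a)$, then $C>W$. The optimal steady state is unique and is a coexistence state.*

*(b) If $b>\Theta(a)$, then $C<W$. The optimal steady state is unique and is a washout state.*

*(c) If $b=\Theta(a)$, then $C=W$. There are exactly two optimal steady states, one of each type.*

*The function $\Theta$ is continuous and strictly increasing, and $\theta_-<\Theta<\theta_+$. In particular, (H) holds whenever $b\ge\Theta(a)$.*

*Proof.* The supremum in (4.2) is a lower semicontinuous function of $w$. It is finite for $w>\bar u$, and it is at least $\lambda_2(w)$ (take $v=0$). Hence the minimum is attained, finite and positive.

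Let $W^+:=\max_{[\bar u,m]}g_2$. One has $W^+\ge C$ if and only if some $w\in[\bar u,m]$ satisfies $g_2(w)\ge g_1(v)$ for all $v\in[0,\bar u)$. Solving these inequalities for $b$ gives
$$W^+\ge C\iff b\ge\Theta(a).$$
Together with Lemma 4.1, this proves (a).

By continuity in $b$, we have $W^+=C$ when $b=\Theta(a)$. Lemma 4.1 then gives exactly two maximizers $v_0<\bar u<w_0$, which proves (c). By strict concavity, $g'(\bar u^-)<0<g'(\bar u^+)$ for this value of $b$. By (4.1), this means $\theta_-<\Theta<\theta_+$.

When $b$ increases from $\Theta(a)$, the quantity $g_2(w_0)-g_1(v)$ increases at the rate $w_0-v\ge w_0-\bar u>0$, for every $v\le\bar u$. This proves (b).

Finally, $W-C$ has the sign of $b-\Theta(a)$. It is continuous in $(a,b)$ and strictly decreasing in $a$. The continuity and monotonicity of $\Theta$ follow. $\square$

## 5 Optimization over time-varying dilution rates

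Throughout this section we assume (H), and we fix a control $u$. Until the proof of Theorem 5.1, we also suppose that
$$x_1(0)>0,\qquad s_1(0)\le a.\tag{5.1}$$
The letter $K$ denotes constants which depend only on the data of the model and on an upper bound for the initial condition. They never depend on $u$ or on the horizon $T$. Integrals without bounds are taken over $[0,T]$.

### 5.1 Comparison with an uninhibited reactor

Let $\hat\mu(s):=\mu_2(\min\{s,s_2^{max}\})$ for $s\ge0$, and $\hat\mu(s):=0$ for $s<0$. This function is Lipschitz and nondecreasing. On $[0,\infty)$ it is concave and dominates $\mu_2$. Hypothesis (H) reads $\bar u<\hat\mu(b)$.

Set $X_1:=x_1$ and $\nu_1:=\mu_1(s_1)$. Let $(X_2,\sigma_2)$ solve
$$\dot X_2=(\nu_2-u)X_2,\qquad \dot\sigma_2=-\nu_2X_2+\nu_1X_1+\beta u(b-\sigma_2),\qquad \nu_2:=\hat\mu(\sigma_2),$$
with $X_2(0)=x_1(0)+x_2(0)+s_2(0)$ and $\sigma_2(0)=b$. Then $X_2>0$ and $\sigma_2\ge0$.

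For $i=1,2$, define $y_i$ and $e_i$ by
$$\dot y_i=\nu_iX_i-\beta uy_i,\qquad y_i(0)=0,\qquad e_i:=X_i-y_i,$$
and put $\sigma_1:=a-y_1$. Clearly $y_i\ge0$. Direct differentiation gives
$$\sigma_1-s_1=(a-s_1(0))e^{-\beta\tau}\ge0,\qquad y_2=a+b-\sigma_1-\sigma_2,\tag{5.2}$$
$$\dot e_i=u\,[(\beta-1)X_i-\beta e_i]=u\,[(\beta-1)y_i-e_i].\tag{5.3}$$
It follows that $y_i\le a+b$ and that
$$0<e_i\le X_i\le M:=X_2(0)+\beta(a+b).$$

**Lemma 5.1.** *One has $X_2\ge\max\{x_1,x_2\}$ and $e_2\ge e_1$ at all times.*

*Proof.* Let $d:=e_2-e_1$. By (5.2) and (5.3), the pair $(X_2,d)$ solves
$$\dot X=\big(\hat\mu(b+x_1-X+d)-u\big)X,\qquad \dot d=u\,[(\beta-1)(X-x_1)-\beta d].\tag{5.4}$$
This system is cooperative, since $\beta\ge1$ and $\hat\mu$ is nondecreasing. It has two subsolutions.

- The pair $(x_2,\;x_2-x_1+s_2-b)$ satisfies the second equation of (5.4). It satisfies the first one with "$\le$", because $\mu_2\le\hat\mu$.
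- The pair $(x_1,0)$ does the same, because $\mu_1(s_1)\le\bar u<\hat\mu(b)$.

At $t=0$, both pairs lie below $(X_2,d)$, since $d(0)=x_2(0)+s_2(0)$.

We conclude by Kamke's comparison argument (see [13]). If $(\xi,d_0)$ is either subsolution, then $w:=(\xi-X_2)_++(d_0-d)_+$ satisfies $w(0)=0$ and $\dot w\le K(1+u)w$ almost everywhere. Hence $w\equiv0$. $\square$

The next lemma takes the place of mass conservation.

**Lemma 5.2.** *For $i=1,2$, one has $\int\mu_i(s_i)x_i\le\beta\int\nu_iy_i+K$.*

*Proof.* Let $\psi(e):=\min\{M,\beta e/(\beta-1)\}$, with $\psi\equiv M$ if $\beta=1$. Define
$$U(X,e):=\beta(X-e\log X)+\int_0^e(1+\beta\log\psi(\xi))\,d\xi .$$
This function is bounded on $\{0<e\le X\le M\}$. Using (5.3), which also reads $\dot e_i=u(\beta y_i-X_i)$, we get
$$\frac{d}{dt}U(X_i,e_i)=\beta\nu_iy_i-uX_i+\beta u\,[(\beta-1)X_i-\beta e_i]\log\frac{\psi(e_i)}{X_i}.$$
If the bracket is positive, then $\psi(e_i)<X_i$. If it is negative, then $\psi(e_i)\ge X_i$. The last term is therefore nonpositive, and
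$$\int uX_i\le\beta\int\nu_iy_i+K.$$
It remains to note that $\int\mu_i(s_i)x_i=x_i(T)-x_i(0)+\int ux_i$, and that $x_i\le X_i\le M$. $\square$

### 5.2 A monotone multiplier

Let $\kappa:=(\Gamma-C)/a=(W-C)_+/a$. For a point $Z=(\sigma_1,\sigma_2)$ of $\mathcal D:=[0,a]\times[0,\infty)$, write
$$y_1(Z):=a-\sigma_1,\qquad y_2(Z):=a+b-\sigma_1-\sigma_2,$$
$$F(Z):=\hat\mu(\sigma_2)y_2+\kappa y_1,\qquad G(Z):=\mu_1(\sigma_1)-\hat\mu(\sigma_2).$$
For $\rho\in\mathbb R$, we also set
$$\delta_\rho(Z):=y_1-\rho y_2=(1-\rho)y_2+\sigma_2-b.$$
This is the intercept of the line of slope $\rho$ through $Z$ in the coordinates $(y_2,y_1)$.

We shall use repeatedly the following consequence of the definition of $C$:
$$0\le v\le\min\{\mu_1(\sigma_1),\hat\mu(\sigma_2)\}\ \Longrightarrow\ v\,y_2(Z)\le g_1(v)\le C.\tag{5.5}$$
In particular, $F\le C+\kappa a=\Gamma$ wherever $G\ge0$.

**Lemma 5.3.** *Let $\rho\in[0,1]$, and let $A,B\in\mathcal D$ satisfy $G(A)<0<G(B)$ and $\delta_\rho(A)\le\delta_\rho(B)$. Then*
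$$\frac{F(A)-\Gamma}{-G(A)}\le\frac{\Gamma-F(B)}{G(B)}.$$

*Proof.* We first claim that
$$\big(y_2^A-y_2^B\big)\big(\hat\mu(\sigma_2^A)-\hat\mu(\sigma_2^B)\big)\le0.\tag{5.6}$$
If both factors were positive, then $\sigma_2^A>\sigma_2^B$. Since $\rho\le1$, this would give $\delta_\rho(A)>\delta_\rho(B)$. If both were negative, then $\sigma_2^A<\sigma_2^B$ and $\sigma_1^A+\sigma_2^A>\sigma_1^B+\sigma_2^B$. This would give $\sigma_1^A>\sigma_1^B$, and hence $G(A)>G(B)$. Both cases are excluded, so (5.6) holds.

Let $\mathbb E$ denote the average over $\{A,B\}$ whose weights make $\mathbb EG=0$. Put $v:=\mathbb E\mu_1(\sigma_1)=\mathbb E\hat\mu(\sigma_2)$. By (5.6),
$$\mathbb E[\hat\mu(\sigma_2)y_2]\le v\,\mathbb Ey_2.$$
By concavity, $v\le\mu_1(\mathbb E\sigma_1)$ and $v\le\hat\mu(\mathbb E\sigma_2)$. Applying (5.5) at the barycenter gives $v\,\mathbb Ey_2\le C$. Therefore $\mathbb EF\le C+\kappa a=\Gamma$, which is the announced inequality. $\square$

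**Lemma 5.4.** *There exist a bounded lower semicontinuous function $p:\mathbb R^2\to[0,\infty)$ and a constant $L$, depending only on the data of the model, such that:*

*(a) $\delta\mapsto p(\rho,\delta)$ is nondecreasing;*

*(b) $F(Z)+p(\rho,\delta_\rho(Z))\,G(Z)\le\Gamma$ for all $Z\in\mathcal D$ and $\rho\in[0,1]$;*

*(c) $p(\rho,0)\le L\rho$ for all $\rho\in[0,1]$.*

*Proof.* Let $\mathcal A:=\{Z\in\mathcal D:F(Z)>\Gamma\}$. On this set $G<0$, so we may define $c:=(F-\Gamma)/(-G)$. Set
$$p(\rho,\delta):=\sup\{c(A):A\in\mathcal A,\ \delta_\rho(A)<\delta\},\qquad\sup\emptyset:=0.$$
This function is lower semicontinuous and satisfies (a).

*Boundedness.* Let $A\in\mathcal A$, and put $v:=\hat\mu(\sigma_2)$ and $w:=\mu_1(\sigma_1)<v$. By (5.5), $wy_2\le C$. Hence
$$F-\Gamma\le vy_2-C\le(v-w)y_2,$$
so that $c(A)\le y_2\le a+b$.

*Proof of (c).* Since $\sigma_2\ge\lambda_2(v)$, we have
$$\Gamma<F(A)\le g_2(v)+(m+\kappa)y_1\le\Gamma+(m+\kappa)y_1.\tag{5.7}$$
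By Lemma 4.1, there is $\eta\in(0,m-\bar u)$ such that $g_2\le\Gamma-\eta$ on $[0,\bar u+\eta]$. There are two cases.

- If $(m+\kappa)y_1\le\eta$, then (5.7) forces $v>\bar u+\eta$. Thus $-G(A)>\eta$ and $c(A)\le(m+\kappa)y_1/\eta$.
- Otherwise, $c(A)\le a+b\le(a+b)(m+\kappa)y_1/\eta$.

So $c\le L_0y_1$ on $\mathcal A$ for some constant $L_0$. Since $\delta_\rho(A)<0$ implies $y_1\le\rho(a+b)$, we obtain (c).

*Proof of (b).* If $G(Z)>0$, the inequality follows from Lemma 5.3 and from $F(Z)\le\Gamma$. If $G(Z)\le0$ and $F(Z)\le\Gamma$, it is immediate.

There remains the case $Z\in\mathcal A$. Then $\sigma_1<a$ by (5.7), and $\sigma_2>0$ because $G(Z)<0$. For small $\varepsilon>0$, the point $Z_\varepsilon:=(\sigma_1+\varepsilon,\sigma_2-\varepsilon)$ belongs to $\mathcal A$, and $\delta_\rho(Z_\varepsilon)=\delta_\rho(Z)-\varepsilon$. Letting $\varepsilon\to0$ gives $p(\rho,\delta_\rho(Z))\ge c(Z)$, which is (b). $\square$

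We now return to the trajectory and set
$$r:=X_1/X_2,\qquad r_e:=e_1/e_2,\qquad \delta:=y_1-ry_2=re_2-e_1 .$$
By Lemma 5.1, both $r$ and $r_e$ belong to $(0,1]$.

**Lemma 5.5.** *One has $\int p(r,\delta)(\nu_1-\nu_2)\ge-L$.*

*Proof.* We first prove the inequality for any smooth function $p\ge0$ satisfying (a) and (c) of Lemma 5.4. Consider
$$\Phi:=\int_0^{r_e}p(\rho,0)\frac{d\rho}{\rho}+\int_{r_e}^{r}p(\rho,\rho e_2-e_1)\frac{d\rho}{\rho}.$$
Since $\rho e_2-e_1=e_2(\rho-r_e)$, property (a) gives
$$\Phi\ge\int_0^rp(\rho,0)\frac{d\rho}\rho\ge0,$$
whatever the order of $r$ and $r_e$. At $t=0$ we have $r=r_e$, so $\Phi(0)\le L$ by (c).

When we differentiate $\Phi$, the two terms containing $\dot r_e$ cancel. As $\dot r/r=\nu_1-\nu_2$, we find
$$\dot\Phi=p(r,\delta)(\nu_1-\nu_2)+\int_{r_e}^r\partial_\delta p(\rho,\rho e_2-e_1)\,(\rho\dot e_2-\dot e_1)\frac{d\rho}\rho .$$
By (5.3),
$$\rho\dot e_2-\dot e_1=-u\,\big[(\beta-1)X_2(r-\rho)+\beta e_2(\rho-r_e)\big].$$
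For $\rho$ between $r_e$ and $r$, the bracket has the sign of $r-r_e$. Since $\partial_\delta p\ge0$, the oriented integral in $\dot\Phi$ is nonpositive. Hence
$$\int p(r,\delta)(\nu_1-\nu_2)\ge\Phi(T)-\Phi(0)\ge-L.$$

Now let $p$ be the function of Lemma 5.4. Define $\check p_n(z):=\inf_{|h|<1/n}p(z+h)$ for $z\in\mathbb R^2$; this function is upper semicontinuous, hence measurable. Let $p_n$ be its convolution with a smooth probability density supported in $\{|h|<1/n\}$. Then $p_n$ is smooth, nondecreasing in $\delta$, and
$$0\le\inf_{|h|<2/n}p(z+h)\le p_n(z)\le p(z).$$
So $p_n$ satisfies (a) and (c), and $p_n\to p$ pointwise by lower semicontinuity. Dominated convergence ends the proof. $\square$

### 5.3 Main result

We no longer assume (5.1).

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 and hypothesis (H) hold, and let $\alpha\in(0,1]$.*

*(a) For every nonnegative initial condition, there is a constant $K$ such that, for every control and every $T\ge0$,*
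$$\int_0^T\mu_2(s_2)x_2\,dt+\frac{(W-C)_+}{a\,\mu_1(a)}\int_0^T\mu_1(s_1)x_1\,dt\ \le\ \frac{\Gamma}{\alpha}\,T+K.\tag{5.8}$$

*(b) If $x_1(0),x_2(0)>0$, then*
$$\max_{u(\cdot)}\ \limsup_{T\to\infty}\frac1T\int_0^T\mu_2(s_2)x_2\,dt=\frac\Gamma\alpha .$$
*The maximum is attained by a piecewise constant control with finitely many switches, under which the solution converges to an optimal steady state.*

*(c) Let $x_1(0),x_2(0)>0$, and let $u$ be any control such that $\frac1T\int_0^T\mu_2(s_2)x_2\,dt\to\Gamma/\alpha$. Then*
$$\lim_{T\to\infty}\frac1T\int_0^Tx_1\,dt=0\quad\text{if } b>\Theta(a),$$
$$\liminf_{T\to\infty}\frac1T\int_0^Tx_1\,dt\ge\frac{C-W}{m}>0\quad\text{if } b<\Theta(a).$$

*Proof.* (a) Assume first (5.1). We apply Lemma 5.4(b) with $Z=(\sigma_1(t),\sigma_2(t))$ and $\rho=r(t)$. Since $p\ge0$ and $\nu_1\le\mu_1(\sigma_1)$ by (5.2), we get
$$\nu_2y_2+\kappa y_1\le\Gamma-p(r,\delta)(\nu_1-\nu_2).$$
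Lemma 5.5, followed by Lemma 5.2 with $i=2$, gives
$$\int\mu_2(s_2)x_2+\beta\kappa\int y_1\le\beta\Gamma T+K.\tag{5.9}$$
Lemma 5.2 with $i=1$ gives
$$\int\mu_1(s_1)x_1\le\beta\bar u\int y_1+K.$$
Combining these two inequalities yields (5.8).

The constant $K$ is uniform on bounded sets of initial conditions satisfying (5.1). By continuous dependence, (5.8) extends to the case $x_1(0)=0$, $s_1(0)\le a$. When $x_1(0)=0$, the value of $s_1(0)$ has no influence on (5.8), so it may be arbitrary.

Finally, let $x_1(0)>0$ and $s_1(0)>a$. As long as $s_1>a$, the inequality $x_1\ge x_1(0)e^{-\tau}$ gives
$$\tfrac d{dt}\big[e^{\beta\tau}(s_1-a)\big]=-e^{\beta\tau}\mu_1(s_1)x_1\le-\bar u\,x_1(0).$$
So (5.1) holds after a time which is bounded independently of $u$. The state is also bounded independently of $u$, and (5.8) follows.

(b) The upper bound comes from (a). Let $u^*$ be a maximizer of $g$. Since $g(u)/u$ is decreasing, $E(u)$ exists for every $u\in(0,u^*]$, and it depends continuously on $u$.

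We use the following known fact ([4]; see also [11, Proposition 2]). Suppose that $\mu_2(+\infty)=0$, and let $\lambda_2^+(u)$ be the larger root of $\mu_2=u$. If $u<\bar u$ and $\lambda_2(u)<a+b-\lambda_1(u)<\lambda_2^+(u)$, then $E(u)$ attracts every solution with $x_1(0),x_2(0)>0$.

The condition $\mu_2(+\infty)=0$ is no restriction here, because $\mu_2$ can be modified beyond a bound for $s_2$ which is independent of the control. Hence, for a small constant control $u_0\in(0,u^*)$, our solution converges to $E(u_0)$.

Let $\mathcal B(u)$ be the basin of attraction of $E(u)$. By Lemma 3.1, it is relatively open in the orthant. Fix $u\in[u_0,u^*]$.

- For $u'\le u$ close to $u$, we have $E(u')\in\mathcal B(u)$ by continuity.
- For $u''\ge u$ close to $u$, we have $E(u)\in\mathcal B(u'')$. If $u\neq\bar u$, this follows from exponential stability, which is locally uniform in the parameter. If $u=\bar u$, the same argument applies within the invariant face $\{x_1=0,\ s_1=a\}$. This face contains both points, and only the second block of the Jacobian matrix is involved there.

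By compactness, there are $u_0<u_1<\dots<u_N=u^*$ such that $E(u_j)\in\mathcal B(u_{j+1})$ for all $j<N$. Apply $u_0,\dots,u_{N-1}$ in turn for sufficiently long times, and then $u^*$ forever. The solution converges to $E(u^*)$, so its mean production converges to $\beta\Gamma$.

(c) After a shift in time, we may assume (5.1).

Let $b>\Theta(a)$, so that $\kappa>0$. By (5.8) and (5.9), the time averages of $\mu_1(s_1)x_1$ and $y_1$ tend to $0$. Since $\int\mu_2(s_2)x_2\le M+M\tau(T)$, we have $\tau(T)\to\infty$. By (5.2), the time average of $a-s_1$ then tends to $0$ as well. The conclusion follows from
$$\bar u\,x_1\le\mu_1(s_1)x_1+M\mu_1'(0)(a-s_1).$$

Let $b<\Theta(a)$, so that $\Gamma=C>W$. We have
$$\nu_2y_2=\nu_2(b-\sigma_2)+\nu_2y_1\le W+mx_1.$$
Lemma 5.2 then gives $\int\mu_2(s_2)x_2\le\beta WT+\beta m\int x_1+K$. We divide by $T$ and let $T\to\infty$. $\square$

**Remark 5.1.** Since $b\ge\Theta(a)$ implies (H), a washout state which is optimal among steady states is always optimal among all controls, in the long run.

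## 6 Periodic operation at low VFA input

Hypothesis (H) gave the ordering $X_1\le X_2$ in Lemma 5.1, and hence the slope $\rho\le1$ in Lemma 5.3. We now show that Theorem 5.1 is false without a hypothesis on the feed. The method is the frequency test of periodic control [6], which we carry out directly.

Consider a coexistence state $E(u)$ with $0<u<\min\{\bar u,m\}$ and $g(u)>0$. Put $y_1:=a-s_1$ and $y_2:=a+b-s_1-s_2$, and define
$$Q:=y_2\big[\mu_2'\cdot(s_2-b)-(1-\alpha)u\big]+\frac u2\left[\frac{\mu_1''}{\mu_1'}\,y_1^2+\frac{\mu_2''}{\mu_2'}\,(s_2-b)^2\right],$$
where all quantities are evaluated at $E(u)$.

**Proposition 6.1.** *Suppose that $\mu_1,\mu_2$ are of class $C^2$ and that $Q>0$. For every large $\omega$, and then for every small $\eta\neq0$, the control $u+\eta\cos\omega t$ admits a positive, locally exponentially stable periodic solution whose mean methane flow rate exceeds $\beta g(u)$.*

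*Proof.* By Lemma 3.1 and the implicit function theorem, there is a stable periodic solution near $E(u)$, which is of class $C^2$ with respect to $\eta$. Let $\langle\cdot\rangle$ denote the mean over one period. Along this solution,
$$\dot y_i=\mu_i(s_i)x_i-\beta(u+\eta\cos\omega t)y_i.$$
Averaging this equation and the one for $\log x_i$, we obtain
$$\langle\mu_i(s_i)\rangle=u,\qquad \alpha\langle\mu_2(s_2)x_2\rangle=u\langle y_2\rangle+\eta\langle y_2\cos\omega t\rangle.$$

Write the first order variation of $s_i$ as $\eta\,\mathrm{Re}(\hat s_ie^{\mathrm i\omega t})$, and similarly for $x_i$ and $y_i$. The first identity shows that $\langle s_i\rangle$ differs from its steady value by $-\eta^2\mu_i''|\hat s_i|^2/(4\mu_i')+o(\eta^2)$. The second one then gives
$$\alpha\langle\mu_2(s_2)x_2\rangle=g(u)+\frac{\eta^2}2\left[\mathrm{Re}\,\hat y_2+\frac u2\sum_{i=1}^2\frac{\mu_i''}{\mu_i'}|\hat s_i|^2\right]+o(\eta^2).\tag{6.1}$$

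Let $z:=\mathrm i\omega$. Since $x_i=\beta y_i$ at $E(u)$, the linearized equations are
$$z\hat x_i=x_i(\mu_i'\hat s_i-1),\qquad (z+\beta u)\hat y_i=(z+u)\hat x_i,$$
with $\hat s_1=-\hat y_1$ and $\hat s_2=\hat y_1-\hat y_2$. Setting $\zeta:=z(z+\beta u)/(z+u)$, we find
$$\hat y_1=-\frac{x_1}{\zeta+\mu_1'x_1},\qquad \hat y_2=-\frac{x_2(1-\mu_2'\hat y_1)}{\zeta+\mu_2'x_2}.$$
As $\omega\to\infty$, one has $\zeta=z+(\beta-1)u+O(\omega^{-1})$. Up to terms $O(\omega^{-3})$, this gives
$$\mathrm{Re}\,\hat y_2=\frac{x_2[\mu_2'\cdot(x_1-x_2)-(\beta-1)u]}{\omega^2},\qquad|\hat s_1|^2=\frac{x_1^2}{\omega^2},\qquad|\hat s_2|^2=\frac{(x_1-x_2)^2}{\omega^2}.$$
Since $x_1-x_2=\beta(s_2-b)$, the bracket in (6.1) equals $\beta^2Q/\omega^2+O(\omega^{-3})$. It is positive for large $\omega$. $\square$

**Corollary 6.1.** *Let $\mu_1,\mu_2$ be of class $C^2$, let $\alpha\in(0,1]$, and put $\ell_i:=\mu_i'(0)$. Let $a_0>0$ and $b_0\ge0$ satisfy*
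$$\frac{b_0}{a_0+b_0}<\frac{\alpha\ell_1}{2(\ell_1+\ell_2)}.\tag{6.2}$$
*For $(a,b)=\varepsilon(a_0,b_0)$ with $\varepsilon>0$ small enough, some periodic control admits a stable periodic solution whose mean methane flow rate exceeds that of every steady state.*

*Proof.* A maximizer $u^*$ of $g$ satisfies $\lambda_2(u^*)\le a+b$, so $u^*/\varepsilon$ is bounded. Locally uniformly in $v\ge0$,
$$\varepsilon^{-2}g(\varepsilon v)\to v(b_0-v/\ell_2)+v(a_0-v/\ell_1)_+ .$$
Let
$$v^*:=\frac{(a_0+b_0)\ell_1\ell_2}{2(\ell_1+\ell_2)}.$$
Condition (6.2) says that $\ell_2b_0<\alpha v^*$. It implies $v^*/\ell_1=(a_0+b_0)/2-v^*/\ell_2<a_0$. Thus $\ell_2b_0<v^*<\ell_1a_0$. The limit function is then negative for $v\ge\ell_1a_0$, and $v^*$ is its unique maximizer.

Therefore $u^*/\varepsilon\to v^*$, and $E(u^*)$ is a coexistence state for small $\varepsilon$. At this state, the second bracket in $Q$ contributes only $O(\varepsilon^3)$, so
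$$\varepsilon^{-2}Q\to\tfrac12(a_0+b_0)(\alpha v^*-\ell_2b_0)>0.$$
Proposition 6.1 applies. $\square$

## 7 Numerical examples

The values in this section are rounded illustrations, and the proofs do not use them. We take the Monod and Haldane kinetics of [3, Table 2], which come from [5]:
$$\tilde\mu_1(S)=\frac{1.2\,S}{7.1+S},\qquad \tilde\mu_2(S)=\frac{0.74\,S}{9.28+S+S^2/256},\qquad\alpha=0.5.$$
The original input concentrations are $S^1_{in}=a$ and $S^2_{in}=(116.5/42.14)\,b$.

Table 1 locates the threshold inside the band left open in [3].

| $S^1_{in}$ [g/l] | $\theta_-$ (curve $C_2$ of [3]) | $\Theta$ | $\theta_+$ (curve $C_3$ of [3]) |
|---|---|---|---|
| 1 | 5.3 | 6.6 | 8.4 |
| 2 | 13.5 | 16.6 | 20.5 |
| 3 | 27.3 | 32.9 | 39.1 |

Table 1: The three thresholds, expressed as values of $S^2_{in}$ in mmol/l.

The four winery effluents of [3, Table 3] lie above $\theta_+$. By Theorem 5.1, no schedule of the dilution rate improves their long-run production over that of the optimal washout state.

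In the opposite regime, condition (6.2) reads approximately $S^2_{in}/S^1_{in}<0.336$ mmol/g. For $S^1_{in}=1$ g/l and $S^2_{in}=0$, one finds $u^*\approx0.044\ \mathrm d^{-1}$ and $Q\approx0.14\,u^*>0$. The best steady state can then be improved by periodic operation.

## 8 Conclusions

Under the hypothesis of the main result of [3], the static problem for the AM2 model gives the solution of the long-run optimal control problem, for every $\alpha\in(0,1]$. The single threshold (4.2) determines whether the acidogenic population should be maintained or washed out. This holds for steady states and, in time average, for arbitrary optimal controls. In particular, alternating between the two regimes brings no long-run gain, even when they are equally productive.

For smooth kinetics and dilute feeds poor in VFA, steady operation is not optimal. Hypothesis (H) is only shown to be sufficient, and we have not determined the exact boundary between these two behaviors. The best periodic strategy, and the effect of biomass decay on Theorem 5.1, also remain open.
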